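\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\Sph{\mathbb{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\cG{\mathcal{G}}
\newcommand\cT{\mathcal{T}}
\newcommand\cR{\mathcal{R}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\per}{per}

\title{One quantum sample estimates the surface-to-volume ratio of a convex body, but polynomially many cannot estimate its volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
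\maketitle

\begin{abstract}
Quantum samples are known to locate a sphere over a fixed finite field with $O(1)$ copies, where $\Omega(n)$ random points are needed in dimension $n$.
This article asks how large such an advantage can be in Euclidean geometry, and where it ends.
We show that a single uniform superposition over an arbitrary convex body in $\R^n$ gives its surface-to-volume ratio within an absolute constant factor, and that $O(\varepsilon^{-3})$ copies give it within a factor $1+\varepsilon$, with bounded error.
With classical samples, every constant factor requires $e^{\Omega(n)}$ points.
We then prove that neither the volume nor the surface area can be estimated separately from polynomially many quantum samples: for fixed $0<\gamma<1/8$ and large $n$, even $e^{n^\gamma}$ copies, measured jointly, do not give either quantity within a factor $e^{n^\gamma}$.
This extends to quantum samples Eldan's theorem that polynomially many random points do not determine the volume. All the bounds are unconditional.
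\end{abstract}

\section{Introduction}
Much of quantum computing is a search for natural problems on which quantum resources make a large and provable difference.
One such resource is a coherent version of random data, the quantum sample~\cite{ATS}.
Quantum samples make DNF formulas efficiently learnable under the uniform distribution~\cite{BJ}, although they save only a constant factor in the sample complexity of distribution-free learning~\cite{AdW}.
In geometry, attention has centered on spheres and balls.
Childs, Schulman, and Vazirani~\cite{CSV} used a quantum walk to focus a sphere over a finite field onto its center, and Liu~\cite{Liu} used curvelets to locate a Euclidean ball.
Li and Li~\cite{LiLi} proved that, for a fixed large prime $p$, finding the center of a sphere in $\mathbb{F}_p^n$ takes $O(1)$ quantum samples but $\Omega(n)$ classical ones, and they called for further geometric problems with a quantum advantage.

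A sphere has few parameters, so classical samples can never be very far behind.
In this article we allow the unknown object to be any convex body, and we ask for its most basic measurements.
An example from optics suggests what coherence can add.
Light passing through a slit of width $\ell$ acquires a transverse momentum of order $1/\ell$, so one photon tells us roughly how wide the slit is.
The position at which one classical particle crosses the slit tells us no such thing.

A convex body is a compact convex set $K\subset\R^n$ with nonempty interior.
We write $\vol(K)$ for its volume, $\area(K)$ for its surface area, and
\begin{equation}
\lambda(K):=\area(K)/\vol(K).
\end{equation}
A \emph{classical sample} is a uniformly random point of $K$.
A \emph{quantum sample} is a copy of the state $\ket{K}:=1_K/\sqrt{\vol(K)}\in L^2(\R^n)$.
To estimate a quantity $Q>0$ \emph{within a factor $C$} is to output a number in $[Q/C,CQ]$ with probability at least $2/3$, for every admissible body.

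\begin{Problem}\label{prob:main}
Estimate $\lambda(K)$, $\vol(K)$ or $\area(K)$ from as few samples of the unknown convex body $K$ as possible.
\end{Problem}

The continuous formulation is only a convenience.
Appendix~\ref{app:grid} shows that the results also hold for superpositions over a sufficiently fine grid, and that our algorithm then runs in polynomial time.

The volume is the best studied of the three quantities.
With a membership oracle it can be estimated in polynomial time~\cite{DFK}, and quantum queries give further polynomial savings~\cite{CCHLWW,CAG,Zhang}.
Lov\'asz asked whether random points alone suffice, and Eldan~\cite{Eldan} proved that polynomially many do not.
A quantum sample is at least as informative as a random point, but it does not let the algorithm choose where to look.
We are not aware of an earlier superpolynomial lower bound for the volume of a convex body in this model.

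We prove the following two theorems. Throughout, $B$ is the Euclidean unit ball.

\begin{Theorem}\label{thm:ratio}
For all convex bodies in all dimensions, one quantum sample suffices to estimate $\lambda(K)$ within a factor $16$, and $\lceil1600/\varepsilon^3\rceil$ quantum samples suffice for a factor $1+\varepsilon$, where $0<\varepsilon\le1$.
In contrast, for every $C\ge1$ there is $c>0$ such that, for large $n$, estimating $\lambda(K)$ within a factor $C$ requires at least $e^{cn}$ classical samples.
\end{Theorem}

\begin{Theorem}\label{thm:volume}
Fix $0<\gamma<1/8$ and let $n$ be large.
No algorithm that receives at most $e^{n^\gamma}$ quantum samples estimates $\vol(K)$ within a factor $e^{n^\gamma}$ for all convex bodies with $\frac12B\subseteq K\subseteq B$.
The same holds for $\area(K)$.
\end{Theorem}

Both lower bounds allow unlimited computation, and Theorem~\ref{thm:volume} allows any joint measurement of all the copies.
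Theorem~\ref{thm:ratio} widens the geometric separation of~\cite{LiLi} from constant versus linear to one versus exponential.
Gaps of this size were known for unstructured distributions, for instance in uniformity testing~\cite{Paninski}; the point here is that one occurs for a standard geometric quantity, with no promise beyond convexity.
Theorem~\ref{thm:volume} answers the quantum form of Lov\'asz's question.
We do not claim that its exponent $1/8$ is optimal.

The algorithm of Theorem~\ref{thm:ratio} measures momentum.
That the far tail of a diffraction pattern encodes surface area is Porod's law~\cite{Porod}, and Liu~\cite{Liu} exploited the corresponding heavy tail for a ball.
What we add is that, for a convex body, the \emph{typical} momentum already has order $\lambda(K)$, with constants independent of the dimension.
The proof uses classical properties of the overlap of a body with its translates~\cite{Matheron,GZ}; the related heat content was used with a membership oracle in~\cite{BNN}.
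The classical lower bound uses randomly cut balls, in the spirit of Nazarov~\cite{Nazarov} and Eldan~\cite{Eldan}, and follows Eldan's idea of matching radial distributions.

Most of the work goes into Theorem~\ref{thm:volume}.
Matching radial distributions is no longer enough, since by Theorem~\ref{thm:ratio} one quantum sample can separate ensembles matched in this way.
Quantum lower bounds are known for the size of an arbitrary subset~\cite{AKKT,GB,JMW}, but they rest on scattered random sets, whereas a convex body overlaps heavily with its small translates.
We construct bodies from Gaussian random fields of many wavelengths.
The wavelengths are chosen by Chebyshev moment matching, a standard device in classical statistics (see e.g.~\cite{WY}), so that the averaged states of one copy nearly agree while the volumes differ.
We then pass from one copy to many by running swap tests on a purification of the random body.

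\section{Classical lower bound}\label{sec:classical}
This section proves the last assertion of Theorem~\ref{thm:ratio}. The proof has two steps.
\begin{enumerate}
\item We define two random convex bodies whose samples have almost the same joint distribution (Lemma~\ref{lem:same}).
\item We show that their surface-to-volume ratios differ by a factor greater than $C^2$.
\end{enumerate}
Here and later, two nonzero vectors are called \emph{separated} if the cosine of their angle is at most $1/2$.
A uniformly random direction fails to be separated from a given one with probability at most $e^{-n/8}$.

\subsection{Two random bodies with nearly the same samples}
Let $N(t)$ be the probability that a standard normal variable exceeds $t$, and put
\[
\alpha=\frac1{20C^2},\qquad \tau=\alpha\sqrt n,\qquad \Lambda=\frac{n}{N(\tau)}=n^{O(1)}e^{\tau^2/2},\qquad \delta=e^{-\alpha^4n/10}.
\]
Constants in this section may depend on $C$.
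Take a Poisson process of pairs $(g,\xi)\in\R^n\times\R$ whose intensity is $\Lambda$ times the standard Gaussian measure.
For $\beta\in\{1,\alpha\}$, let $K_\beta$ consist of the points $x\in B$ such that
\begin{equation}\label{eq:constraint}
\beta\ip gx+\sqrt{1-\beta^2}\,\xi\,|x|\le\tau
\end{equation}
for all pairs of the process, except that for $\beta=\alpha$ we ignore the pairs with $\xi<0$.
All the constraints used are convex, so $K_\beta$ is a convex body.
The left side of Eq.~\eqref{eq:constraint} is normal with variance $|x|^2$ for either value of $\beta$. Accordingly, define
\[
f(x)=1_B(x)\,e^{-\Lambda N(\tau/|x|)},\qquad \bar V=\int f .
\]

\begin{Lemma}\label{lem:same}
Let $k=\lfloor\delta^{-1/5}\rfloor$.
For both values of $\beta$, the joint law of $k$ classical samples of $K_\beta$, averaged over the body, is within total variation distance $o(1)$ of $(f/\bar V)^{\otimes k}$.
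Moreover, $\vol(K_\beta)\ge n^{-O(1)}\vol(B)$ with probability $1-o(1)$.
\end{Lemma}

\begin{proof}
Define $r$ by $r^{-2}=1+2\ln n/\tau^2$.
Since $N(t)e^{t^2/2}$ is decreasing, we have $f\ge1/e$ on $rB$.
Hence $\bar V\ge e^{-1}n^{-1/\alpha^2}\vol(B)$.

The pairs for which a point $x\in B$ violates Eq.~\eqref{eq:constraint} have total intensity $\Lambda N(\tau/|x|)$.
An ignored pair among them satisfies $\alpha\ip gx>\tau$, so the ignored ones contribute at most $\Lambda e^{-n/2}\le\delta$.
If $x,y\in B$ are separated, the left sides of Eq.~\eqref{eq:constraint}, divided by $|x|$ and $|y|$, are standard normal with correlation at most $1-\alpha^2/2$.
If both constraints fail, the sum of these two variables exceeds $2\tau$. This event has intensity at most
\[
\Lambda\exp\Big(-\frac{2\tau^2}{4-\alpha^2}\Big)\le n^{O(1)}e^{-\alpha^4n/8}\le\delta .
\]
The Bonferroni inequalities now give, for pairwise separated $x_1,\dots,x_j$ with $j\le k$,
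\begin{equation}\label{eq:factor}
\Pr[x_1,\dots,x_j\in K_\beta]=e^{O(j^2\delta)}f(x_1)\cdots f(x_j).
\end{equation}

Write $V=\vol(K_\beta)$.
The pairs in $B\times B$ that are not separated have measure at most $e^{-n/8}\vol(B)^2\le\delta\bar V^2$.
So Eq.~\eqref{eq:factor} with $j=1,2$ yields $\E(V/\bar V-1)^2=O(\delta)$.
Thus $V\ge(1-k^{-2})\bar V$ except with probability $O(k^4\delta)=o(1)$.
On this event the $k$ samples are pairwise separated except with probability $k^2n^{O(1)}e^{-n/8}=o(1)$.
After discarding both exceptional events, the law of the samples has mass $1-o(1)$, and by Eq.~\eqref{eq:factor} its density is at most $(1+o(1))\prod_i f(x_i)/\bar V$.
The lemma follows.
\end{proof}

\subsection{Finishing the proof of the classical lower bound}
Let $\nu$ denote the outer unit normal. The divergence theorem gives
\begin{equation}\label{eq:div}
n\vol(K)=\int_{\partial K}\ip x\nu .
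\end{equation}
By Gaussian tail bounds, with probability $1-o(1)$ every pair of the process satisfies $\sqrt n/2\le|g|\le2\sqrt n$ and $\xi\le2\tau$.
Then $K_\alpha\supseteq\frac14B$, and Eq.~\eqref{eq:div} gives $\lambda(K_\alpha)\le4n$.

On the same event $K_1\supseteq\frac\alpha2B$, and $\ip x\nu=\tau/|g|\le2\alpha$ on each flat face of $K_1$.
The rest of $\partial K_1$ lies on the unit sphere and has expected area $e^{-n}n\vol(B)$.
By Markov's inequality and Lemma~\ref{lem:same}, this area is at most $n\vol(K_1)/2$ with probability $1-o(1)$.
Eq.~\eqref{eq:div} then gives $\lambda(K_1)\ge n/(4\alpha)=5C^2n$.

An estimate within a factor $C$ would therefore tell $K_1$ from $K_\alpha$ with probability $2/3-o(1)$.
By Lemma~\ref{lem:same}, this is impossible with $\lfloor e^{\alpha^4n/50}\rfloor$ samples. \qed

\section{Quantum algorithm}\label{sec:algorithm}
The algorithm measures each copy separately. For accuracy $\varepsilon$, put $\eta=\varepsilon/10$ and $k=\lceil1600/\varepsilon^3\rceil$.
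\begin{enumerate}
\item Apply the unitary Fourier transform, with kernel $(2\pi)^{-n/2}e^{-i\ip px}$, to $\ket K$ and measure the momentum $p\in\R^n$. If only one sample is available, output $|p|$.
\item Otherwise repeat step 1 to obtain $p_1,\dots,p_k$.
\item Find the $\hat t$ at which the increasing function $\hat\phi(t)=\frac1k\sum_i(1-e^{-\pi t^2|p_i|^2})$ equals $\eta$.
\item Output $\eta/\hat t$.
\end{enumerate}

The analysis rests on the following lemma, in which the dimension does not appear.

\begin{Lemma}\label{lem:momentum}
Let $\lambda=\lambda(K)$. For every $t>0$,
\begin{equation}\label{eq:momentum}
1-t\lambda\ \le\ \E\,e^{-\pi t^2|p|^2}\ \le\ \min\Big\{1-t\lambda+(t\lambda)^2,\ \frac2{\pi t\lambda}\Big\}.
\end{equation}
\end{Lemma}

We first deduce the upper bounds of Theorem~\ref{thm:ratio}.
Taking $t=1/(16\lambda)$ in the left inequality and $t=16/(\sqrt{2\pi}\lambda)$ in the right one gives
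\[
\Pr[\,|p|>16\lambda\,]\le\frac1{16(1-e^{-\pi})},\qquad
\Pr[\,|p|<\lambda/16\,]\le\frac{e^{1/2}\,2\sqrt{2\pi}}{16\pi}.
\]
These add up to less than $1/4$, which proves the claim for one sample.

For many samples, let $t_\pm=(1+\varepsilon)^{\pm1}\eta/\lambda$.
By Lemma~\ref{lem:momentum},
\[
\E\hat\phi(t_-)\le\eta(1-\varepsilon/2),\qquad \eta(1+\varepsilon/2)\le\E\hat\phi(t_+)\le2\eta .
\]
The summands lie in $[0,1]$, so both variances are at most $2\eta/k$.
By Chebyshev's inequality, $t_-\le\hat t\le t_+$ except with probability $160/(k\varepsilon^3)\le1/10$.
In that case the output is within a factor $1+\varepsilon$ of $\lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:momentum}]
The characteristic function of $p$ is
\[
\chi(h)=\E e^{i\ip ph}=\vol(K\cap(K+h))/\vol(K).
\]
Fix $h\neq0$. Let $K_h$ be the projection of $K$ onto $h^\perp$, and let $\ell(y)$ be the length of the chord of $K$ above $y\in K_h$.
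By Cauchy's projection formula,
\[
s(h):=\frac{|h|\vol_{n-1}(K_h)}{\vol(K)}=\frac\lambda2\,\E_\nu|\ip h\nu|,
\]
where $\nu$ is the normal at a uniformly random boundary point.
For $r\ge0$ we have $\chi(rh)=\vol(K)^{-1}\int_{K_h}(\ell(y)-r|h|)_+\,dy$.
Hence $\chi(h)\ge1-s(h)$, and the right derivative of $r\mapsto\chi(rh)$ at $0$ is $-s(h)$.
The function $\chi$ is log-concave, being a convolution of log-concave functions~\cite{Prekopa}.
Together with Jensen's inequality, this gives
\begin{equation}\label{eq:covariogram}
1-s(h)\le\chi(h)\le e^{-s(h)}\le\E_\nu\, e^{-\lambda|\ip h\nu|/2}.
\end{equation}
Now average over $h=\sqrt{2\pi}\,tG$, with $G$ standard Gaussian in $\R^n$.
Then $\E\chi(h)=\E e^{-\pi t^2|p|^2}$ and $\E s(h)=t\lambda$.
The right side of Eq.~\eqref{eq:covariogram} becomes $\E e^{-b|\xi|}$, where $\xi$ is standard normal and $b=\sqrt{\pi/2}\,t\lambda$.
This is at most $1-b\sqrt{2/\pi}+b^2/2$, and also at most $\sqrt{2/\pi}/b$. Eq.~\eqref{eq:momentum} follows.
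\end{proof}

\section{Quantum lower bound}\label{sec:quantum}
This section proves Theorem~\ref{thm:volume}. Set
\[
m=\lceil n^\gamma\ln n\rceil,\qquad k=\lceil e^{n^\gamma}\rceil .
\]
We call a quantity \emph{negligible} if it is at most $e^{-cm}$ for some constant $c>0$ and all large $n$.
Since $k=e^{o(m)}$, a negligible quantity stays negligible when multiplied by fixed powers of $k$ and $m$.
The proof goes as follows.
\begin{enumerate}
\item We build two random star-shaped bodies whose volumes differ by a factor of about $3^m$, and which are very close to convex bodies (Lemma~\ref{lem:bodies}).
\item We show that the averaged states of one copy, with a fixed normalization, are negligibly far apart (Lemmas~\ref{lem:pointwise} and~\ref{lem:one}).
\item We express the averaged state of $k$ copies through that of one copy (Lemma~\ref{lem:many}) and combine the three steps.
\end{enumerate}

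\subsection{Two random bodies with different volumes}
Let $T_m$ be the Chebyshev polynomial of degree $m$, and let $Y_\pm$ be the set of roots of $T_m(1-2y)\pm\frac12$.
These are the $m$ numbers $\sin^2(\vartheta/2)$ with $0<\vartheta<\pi$ and $\cos m\vartheta=\mp\frac12$.
They lie in $[1/(4m^2),1]$, because $\sin(\pi/6m)\ge1/(2m)$.
The two polynomials differ only in their constant terms, which are $3/2$ and $1/2$. By Newton's identities and Vieta's formula,
\begin{equation}\label{eq:cheb}
\sum_{y\in Y_+}y^j=\sum_{y\in Y_-}y^j\quad(0\le j<m),\qquad\qquad \prod_{y\in Y_+}y=3\prod_{y\in Y_-}y .
\end{equation}

For each sign we form a list of $M=4m^2$ pairs $(a_l,\kappa_l)$, which we call \emph{modes}:
\begin{itemize}
\item $m$ copies of the \emph{signal} mode $(2/y-1,\ 4m^3y)$ for every $y\in Y_\pm$;
\item $m^2$ copies of the \emph{background} mode $(jm^2,\ m)$ for each $j=1,2,3$.
\end{itemize}
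Every mode satisfies
\begin{equation}\label{eq:ranges}
1\le a_l\le8m^2-1,\qquad m\le\kappa_l\le4m^3,\qquad a_l\kappa_l\le8m^3 .
\end{equation}
We omit the sign from the notation when a statement holds for both lists.

Let $\Sph$ be the unit sphere of $\R^n$, with uniform probability measure $d\theta$.
On a probability space $\Omega$, let $Z_l=(Z_l'+iZ_l'')/\sqrt2$, where all the $Z_l',Z_l''$ are independent centered real Gaussian fields on $\Sph$, and $Z_l',Z_l''$ have covariance $e^{-\kappa_l(1-\ip\theta{\theta'})}$.
Define
\begin{equation}\label{eq:body}
F(\theta)=\sum_{l=1}^Ma_l|Z_l(\theta)|^2,\qquad L=\{r\theta:\ \theta\in\Sph,\ 0\le r\le e^{-F(\theta)/n}\}.
\end{equation}
Then $\vol(L)=v\vol(B)$, where $v=\int e^{-F}d\theta$.
Its mean is $\bar v=\prod_l(1+a_l)^{-1}$. By Eqs.~\eqref{eq:cheb} and~\eqref{eq:ranges},
\begin{equation}\label{eq:vbar}
\bar v_+=3^m\,\bar v_-,\qquad \bar v\ge(8m^2)^{-4m^2}=e^{-o(n)} .
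\end{equation}
We will use the following Gaussian integral.
If $Z,\tilde Z$ are jointly circular standard complex Gaussians with squared correlation $q$, and $s,\tilde s$ have nonnegative real parts, then
\begin{equation}\label{eq:gauss}
\E\,e^{-s|Z|^2-\tilde s|\tilde Z|^2}=\frac1{(1+s)(1+\tilde s)-s\tilde sq}.
\end{equation}

\begin{Lemma}\label{lem:bodies}
With probability $1-o(1)$, we have $|v/\bar v-1|\le k^{-2}$, and there is a convex body $K\supseteq L$ with $\frac12B\subseteq K\subseteq B$ and $\vol(K)\le(1+k^{-2})\vol(L)$.
\end{Lemma}

The proof, which is where the restriction $\gamma<1/8$ arises, is in Appendix~\ref{app:bodies}.

\subsection{One copy}
We first choose coordinates in which $\ket L$ is an exponential of $F$.
Write a point of $\R^n$ as $e^{-t/n}\theta$, so that Lebesgue measure becomes $\vol(B)e^{-t}\,dt\,d\theta$.
Then $\ket L$ corresponds to the function $v^{-1/2}e^{-t/2}1[t\ge F(\theta)]$ in $L^2(dt\,d\theta)$.
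Take the Fourier transform in $t$, with dual variable $\omega$, and multiply by $\sqrt{2\pi}\,z$, where
\[
z=\tfrac12+i\omega .
\]
The result is a unitary map, independent of $L$, from $L^2(\R^n)$ onto $L^2(\cX)$.
Here $\cX=\Sph\times\R$ carries the probability measure $d\theta\,d\mu(\omega)$, and $d\mu=d\omega/(2\pi|z|^2)$ is a Cauchy distribution.
This map sends
\begin{equation}\label{eq:state}
\ket L\ \longmapsto\ v^{-1/2}e^{-zF(\theta)} .
\end{equation}
We record that $\mu(|z|>A)\le1/A$ for $A\ge1$, and that $\int e^{i\omega t}d\mu=e^{-|t|/2}$.

For a square-integrable function $\Psi$ with values in a Hilbert space, let $\Gram(\Psi)$ be the integral operator with kernel $(x,x')\mapsto\ip{\Psi(x')}{\Psi(x)}$.
It is the reduced operator of the pure state $\Psi$. It is therefore unchanged when a fixed isometry is applied to the values of $\Psi$, and
\begin{equation}\label{eq:gram}
\|\Gram(\Psi)-\Gram(\Psi')\|_1\le(\|\Psi\|+\|\Psi'\|)\,\|\Psi-\Psi'\| .
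\end{equation}

For $x=(\theta,\omega)\in\cX$, consider the unit vector
\[
u(x)=\bar v^{-1/2}e^{-zF(\theta)}\in L^2(\Omega).
\]
The density operator $\rho=\Gram(u)$ is the average of the projectors onto the vectors~\eqref{eq:state}, with $v$ replaced by $\bar v$.
To write its kernel, put
\[
c=\ip\theta{\theta'},\qquad \xi=\omega-\omega',\qquad w=z\overline{z'},\qquad b_l=\frac{a_l}{1+a_l},\qquad q_l=e^{-2\kappa_l(1-c)} .
\]
By Eq.~\eqref{eq:gauss}, the kernel is
\begin{equation}\label{eq:kernel}
R(\omega,\omega';c)=\prod_l\frac1{D_l},\qquad D_l=1+ib_l\xi+a_lb_l\,w\,(1-q_l).
\end{equation}
Expanding Eq.~\eqref{eq:gauss} as a geometric series gives
\begin{equation}\label{eq:series}
\frac1{D_l}=\sum_{j\ge0}q_l^{\,j}\,\alpha_{lj}(\omega)\overline{\alpha_{lj}(\omega')},\qquad
\alpha_{lj}(\omega)=\frac{\sqrt{1+a_l}}{1+a_lz}\Big(\frac{a_lz}{1+a_lz}\Big)^j ,
\end{equation}
and $\sum_j|\alpha_{lj}(\omega)|^2=1$.
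We now allow $c$ to be complex with $|c|\le1$. Then $|q_l|\le1$, so $|D_l|\ge1$ by the Cauchy--Schwarz inequality.

The next lemma explains the two kinds of modes.
The background makes the kernel tiny outside a small neighborhood of the diagonal.
Inside that neighborhood, the kernel depends on the signal essentially through its first $m$ power sums.

\begin{Lemma}\label{lem:pointwise}
For large $n$, all real $\omega,\omega'$ and all complex $c$ with $|c|=1$,
\[
|R_+(\omega,\omega';c)-R_-(\omega,\omega';c)|\le2e^{-m/10}.
\]
\end{Lemma}

\begin{proof}
Put $\zeta=2m(1-c)$ and $s=w(1-e^{-\zeta})$.
For a background mode $(a,m)$ with $b=a/(1+a)$, Eq.~\eqref{eq:kernel} gives $|D|^2=1+b^2P(a)$, where
\[
P(a)=|s|^2a^2+2(\operatorname{Re}s+\xi\operatorname{Im}s)\,a+(2\operatorname{Re}s+\xi^2).
\]
Let $P_j=P(jm^2)$ for $j=1,2,3$. These numbers are nonnegative because $|D|\ge1$.

\textbf{Case I}: some $P_j\ge1/m$.
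Since $b\ge1/2$, both $|R_+|$ and $|R_-|$ are at most $(1+\frac1{4m})^{-m^2/2}\le e^{-m/10}$.

\textbf{Case II}: all $P_j<1/m$.
As $P$ is quadratic, $2m^4|s|^2=P_1-2P_2+P_3$ and $P(0)=3P_1-3P_2+P_3$. Therefore
\[
|s|\le m^{-5/2},\qquad \xi^2\le4/m+2|s|\le6/m .
\]
Since $|w|\ge1/4$, we get $|1-e^{-\zeta}|\le4m^{-5/2}$, and so $\operatorname{Re}\zeta\le8m^{-5/2}$.
On the circle $|c|=1$ we have $|\zeta|^2=4m\operatorname{Re}\zeta$, whence $|\zeta|\le1$.
It follows that $|\zeta|\le4|1-e^{-\zeta}|$.
Thus $\tau:=4m^2\zeta$ satisfies $|w\tau|\le16m^{-1/2}$ and $|\tau|\le64m^{-1/2}$.

For the signal mode with parameter $y$, Eq.~\eqref{eq:kernel} reads
\[
D(y)=1+i\xi\Big(1-\frac y2\Big)+2\Big(1-\frac y2\Big)^2w\,\frac{1-e^{-\tau y}}y .
\]
This is an entire function of $y$, and the bounds above show that $|D(y)-1|=O(m^{-1/2})$ on the disc $|y|\le2$.
So $\log D$ is analytic and bounded by $1$ on that disc, and its $j$th Taylor coefficient has modulus at most $2^{-j}$.
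By Eq.~\eqref{eq:cheb} the terms with $j<m$ cancel in
\[
\log\frac{R_-}{R_+}=m\sum_{y\in Y_+}\log D(y)-m\sum_{y\in Y_-}\log D(y),
\]
which therefore has modulus at most $4m^22^{-m}$. Since $|R_+|\le1$, the claim follows.
\end{proof}

A pointwise bound on a kernel does not by itself bound a trace norm.
However, Lemma~\ref{lem:pointwise} holds on the whole circle $|c|=1$, and this allows us to remove the sphere from the problem.

\begin{Lemma}\label{lem:one}
The trace norm $\|\rho_+-\rho_-\|_1$ is negligible.
\end{Lemma}

\begin{proof}
Each $q_l^{\,j}$ is a power series in $c$ whose coefficients are nonnegative and sum to $1$.
By Eq.~\eqref{eq:series}, $R=\sum_{d\ge0}c^d\,r_d(\omega,\omega')$ for $|c|\le1$, where the kernels $r_d$ are positive semidefinite.
Evaluating and differentiating at $c=1$ gives
\begin{equation}\label{eq:degree}
\sum_dr_d(\omega,\omega)=1,\qquad \sum_dd\,r_d(\omega,\omega)=2|z|^2\sum_la_lb_l\kappa_l\le64m^5|z|^2 .
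\end{equation}
The kernel $\ip\theta{\theta'}^d$ defines a density operator on $L^2(\Sph)$.
Hence $\|\rho_+-\rho_-\|_1\le\|\varrho_+-\varrho_-\|_1$, where $\varrho=\bigoplus_dr_d$ is a density operator on $L^2(\mu)\otimes\ell^2$.
Let $\delta=2e^{-m/10}$.
By Lemma~\ref{lem:pointwise} and Cauchy's formula, $|r_d^+-r_d^-|\le\delta$ everywhere.
As $\mu$ is a probability measure, $\varrho_+-\varrho_-$ has operator norm at most $\delta$.

It remains to show that both operators are concentrated on one space of moderate dimension. Put $\eta=\delta^{1/6}$.
By Eq.~\eqref{eq:degree} and the tail bound for $\mu$, the blocks with $d>64m^5/\eta^3$ have total trace at most $2\eta$.

The marginal of $\varrho$ on $L^2(\mu)$ has kernel $R(\omega,\omega';1)$.
It is a mixture of the unit vectors $\chi_t(\omega)=e^{-i\omega t}$, where $t\geq0$ has the law of $F(\theta)$ reweighted by $e^{-F(\theta)}/\bar v$.
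The mean of $t$ is $\sum_lb_l\le M$, and $|\ip{\chi_t}{\chi_{t'}}|^2=e^{-|t-t'|}$.
So the span of the $\chi_t$ with $t\in\eta\Z\cap[0,M/\eta]$ carries all but $2\eta$ of this marginal.

The tensor product of the two truncations is a projector $\Pi$ of rank $m^{O(1)}\eta^{-5}$ with $\operatorname{tr}(\Pi\varrho_\pm)\ge1-4\eta$.
Applying Eq.~\eqref{eq:gram} to a purification gives $\|\varrho_\pm-\Pi\varrho_\pm\Pi\|_1\le4\sqrt\eta$.
Therefore $\|\varrho_+-\varrho_-\|_1\le8\sqrt\eta+m^{O(1)}\eta^{-5}\delta$, which is negligible.
\end{proof}

\subsection{Many copies}
All $k$ samples come from the same body, so their averaged state is not $\rho^{\otimes k}$.
We show that it is close to a symmetrized version of $\rho^{\otimes k}$.
For $X=(x_1,\dots,x_k)\in\cX^k$, let
\[
\Phi(X)=u(x_1)\,u(x_2)\cdots u(x_k)\in L^2(\Omega)
\]
be the pointwise product of the random variables $u(x_i)$.
Let $\cG$ be the set of $X$ for which the $\theta_i$ are pairwise separated and all $|z_i|\le k^2$.

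\begin{Lemma}\label{lem:many}
After enlarging $\Omega$ if necessary, one can choose orthonormal vectors $e_1^X,\dots,e_k^X\in L^2(\Omega)$, measurably in $X\in\cG$, with the following properties.
Uniformly on $\cG$, the distances $\|e_i^X-u(x_i)\|$ are negligible and $\|\Phi(X)\|=1+o(1)$.
Moreover, the unit vectors
\[
\Psi(X)=\frac1{\sqrt{k!}}\sum_{\pi\in S_k}e^X_{\pi(1)}\otimes\cdots\otimes e^X_{\pi(k)}
\]
satisfy $\|\Gram(1_\cG\Phi)-\Gram(1_\cG\Psi)\|_1=o(1)$.
\end{Lemma}

The idea is to view $L^2(\Omega)$ as a space of bosons.
Each factor $u(x_i)$ creates a nonempty group of particles that are marked with the direction $\theta_i$.
Swap tests sort the particles into their groups with almost no disturbance, and they need no knowledge of the directions.
The proof is in Appendix~\ref{app:many}.

\subsection{Finishing the proof of Theorem~\ref{thm:volume}}
By Eq.~\eqref{eq:state}, the averaged state of $k$ copies of $\ket L$ is $\Sigma=\Gram(\Phi^*)$, where $\Phi^*=(\bar v/v)^{k/2}\Phi$ has norm $1$.
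We first remove the random normalization. We have
\[
\ip{\Phi^*}{1_\cG\Phi}=\E\big[(v/\bar v)^{k/2}\,P_F(\cG)\big],
\]
where $P_F$ is the law of $k$ independent points of $\cX$ with density $e^{-F}/v\le1/v$.
The integrand is nonnegative, and $P_F(\cG)\ge1-1/k-k^2e^{-n/8}/v$.
By Lemma~\ref{lem:bodies} and Eq.~\eqref{eq:vbar}, the expectation is at least $1-o(1)$.
Since $\|1_\cG\Phi\|\le1+o(1)$, it follows that $\|\Phi^*-1_\cG\Phi\|=o(1)$.
Eq.~\eqref{eq:gram} and Lemma~\ref{lem:many} now give
\begin{equation}\label{eq:reduce}
\|\Sigma_\pm-\Gram(1_\cG\Psi_\pm)\|_1=o(1).
\end{equation}

Next we compare the two signs.
The vectors $u_\pm$ purify $\rho_\pm$, and every purification is equivalent to the canonical one given by the square root.
The Powers--St\o rmer inequality $\|\sqrt{\rho_+}-\sqrt{\rho_-}\|_2^2\le\|\rho_+-\rho_-\|_1$~\cite{PS} therefore provides isometries $U_\pm$, from $L^2(\Omega_\pm)$ into a common Hilbert space, such that
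\[
\int_\cX\|U_+u_+(x)-U_-u_-(x)\|^2\,dx\le\|\rho_+-\rho_-\|_1 .
\]
By Lemma~\ref{lem:one}, Markov's inequality and Lemma~\ref{lem:many}, there is a negligible $\epsilon$ such that $\|U_+e^X_{i,+}-U_-e^X_{i,-}\|\le\epsilon$ for all $i$, for all $X\in\cG$ outside a set of negligible measure.
For such $X$,
\[
\ip{U_-^{\otimes k}\Psi_-(X)}{U_+^{\otimes k}\Psi_+(X)}=\per\big(\ip{U_-e^X_{j,-}}{U_+e^X_{i,+}}\big)_{i,j},
\]
where $\per$ is the permanent.
The matrix is entrywise within $\epsilon$ of the identity, so its permanent is within $(1+k\epsilon)^k-1=o(1)$ of $1$.
By Eqs.~\eqref{eq:gram} and~\eqref{eq:reduce}, $\|\Sigma_+-\Sigma_-\|_1=o(1)$.

Finally, let $K_\pm$ be the convex bodies of Lemma~\ref{lem:bodies}, replaced by $B$ on the exceptional event.
Off that event $\braket{K|L}^2=\vol(L)/\vol(K)\ge1-k^{-2}$.
Hence the averaged states of $k$ copies of $\ket{K_+}$ and of $\ket{K_-}$ are also at trace distance $o(1)$.

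On the other hand, with probability $1-o(1)$ we have $\vol(K_\pm)=(1+o(1))\bar v_\pm\vol(B)$, and Eq.~\eqref{eq:div} gives $n\le\lambda(K_\pm)\le2n$.
Since $\bar v_+/\bar v_-=3^m>4e^{2n^\gamma}$, an estimate of the volume or of the surface area within a factor $e^{n^\gamma}$ would identify the sign with probability $2/3-o(1)$.
This is a contradiction. \qed

\section{Conclusion}
One quantum sample of a convex body gives a constant-factor estimate of its surface-to-volume ratio, a task that takes exponentially many random points.
For the volume and the surface area themselves, quantum samples, like random points, are needed in superpolynomial number.
It remains open to find the right exponent in Theorem~\ref{thm:volume}, and to decide whether quantum samples save more than a polynomial amount for the volume.

\begin{appendices}

\section{Samples on a grid}\label{app:grid}
Suppose that $r_0B\subseteq K\subseteq r_1B$ with $r_0,r_1$ known, and that a quantum sample is the uniform superposition over $K\cap h\Z^n$.
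It occupies $O(n\log(r_1/h))$ qubits.
Map each grid point to the normalized indicator of the cube of side $h$ centered at it.
This isometry sends the sample to $\ket{K'}$, where $K'$ is the union of the cubes.

With $\eta=h\sqrt n/r_0<1$, convexity gives $(1-\eta)K\subseteq K'\subseteq(1+\eta)K$.
So $\braket{K|K'}\ge1-2n\eta$, and $k$ copies of the two states are at trace distance $O(\sqrt{kn\eta})$.
The same bound holds for classical samples, which are obtained by measuring these states.
Thus both theorems hold on the grid once $h$ is a small enough constant multiple of $r_0/(kn^{3/2})$, where $k$ is the number of samples concerned.
The hard instances have $r_1/r_0=O(1)$, so polynomially many qubits per sample suffice even for exponential $k$.

To implement the momentum measurement, take a power of two $Q>2r_1/h+1$ and a uniformly random $p_0\in[0,2\pi/(Qh))^n$.
Multiply each basis state $\ket x$ by $e^{-i\ip{p_0}x}$, apply the quantum Fourier transform over $\Z_Q^n$, and measure to obtain $j$.
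Return $p_0+2\pi j/(Qh)$, reduced into $[-\pi/h,\pi/h)^n$.
The result has density proportional to $|\sum_{x\in K\cap h\Z^n}e^{-i\ip px}|^2$.
This is also the law of the momentum of $\ket{K'}$ reduced in the same way, since the Fourier coefficients of both laws are the overlaps of $\ket{K'}$ with its translates by grid vectors.
The reduction alters the momentum of $\ket K$ with probability $O(h\lambda(K))=O(hn/r_0)$, by Lemma~\ref{lem:momentum} and Eq.~\eqref{eq:div}.
All the operations, and the binary search in step 3, can be done to sufficient precision in time polynomial in $n$, $\log(r_1/h)$ and $1/\varepsilon$.

\section{Proof of Lemma~\ref{lem:bodies}}\label{app:bodies}
\textbf{Volume.}
For separated $\theta,\theta'$ we have $q_l\le e^{-m}$, and Eq.~\eqref{eq:gauss} gives
\[
\E\,e^{-F(\theta)-F(\theta')}=\bar v^2\prod_l(1-b_l^2q_l)^{-1}\le\bar v^2(1-e^{-m})^{-M}.
\]
The other pairs contribute at most $e^{-n/8}$ to $\E v^2$.
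By Eq.~\eqref{eq:vbar}, the variance of $v/\bar v$ is negligible. Chebyshev's inequality gives the first assertion.

\textbf{Derivatives.}
For $\kappa\ge0$ define the unit vector
\begin{equation}\label{eq:feature}
\varphi_\kappa(\theta)=\bigoplus_{j\ge0}\Big(\frac{e^{-\kappa}\kappa^j}{j!}\Big)^{1/2}\theta^{\otimes j},
\qquad\text{so that}\qquad
\ip{\varphi_\kappa(\theta)}{\varphi_\kappa(\theta')}=e^{-\kappa(1-\ip\theta{\theta'})}.
\end{equation}
Pairing $\varphi_{\kappa_l}(\theta)$ with independent standard Gaussian coordinates realizes $Z_l'$ and $Z_l''$ as power series that are almost surely entire.
Let $W=(\sqrt{a_l}Z_l)_l$, with values in $\C^M=\R^{2M}$, so that $F=|W|^2$.
For orthonormal $\theta,\theta^\perp$, let $\ddot W(\theta,\theta^\perp)$ be the second derivative of $W(\theta\cos t+\theta^\perp\sin t)$ at $t=0$.

Consider the Gaussian process $\ip y{\ddot W(\theta,\theta^\perp)}$, indexed by $\theta,\theta^\perp$ and a unit vector $y\in\R^{2M}$.
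The fourth derivative of $e^{-\kappa(1-\cos t)}$ at $0$ is $3\kappa^2+\kappa$.
By Eq.~\eqref{eq:ranges}, the process has variance $O(m^6)$.
The second derivative of $(\theta\cos t+\theta^\perp\sin t)^{\otimes j}$ is a signed sum of $j^2$ elementary tensors, so it is $j^3$-Lipschitz in $(\theta,\theta^\perp)$.
Hence the process is $m^{O(1)}$-Lipschitz, in $L^2$, as a function of its index.
The index ranges over a set of bounded diameter in dimension $2n+2M=O(n)$, so the covering numbers at scale $\epsilon$ are at most $(m^{O(1)}/\epsilon)^{O(n)}$.
Dudley's inequality~\cite[Chapter 8]{Vershynin} gives
\[
\E\sup|\ddot W|=O(m^3\sqrt{n\log m}).
\]
The same argument gives the same bound for $\E\sup|W|$.

Define $A>0$ by $A^2=5m^2\ln(8m^2)$.
Since $\gamma<1/8$, we have $Am^3\sqrt{n\log m}=o(n)$. So with probability $1-o(1)$,
\begin{equation}\label{eq:smooth}
2A\sup|\ddot W|\le n,\qquad 2A\sup|W|\le n/2 .
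\end{equation}

\textbf{Convexity.}
Assume Eq.~\eqref{eq:smooth}.
For $|y|\le A$ let $F_y=2\ip yW-|y|^2$, and consider the positively homogeneous function $N_y(r\theta)=re^{F_y(\theta)/n}$.
Such a function is convex if its restriction $g$ to every great circle satisfies $g''+g\ge0$.
Here
\[
g''+g=g\,\big(1+F_y''/n+(F_y'/n)^2\big)\ge0 .
\]
Therefore $K=\bigcap_{|y|\le A}\{N_y\le1\}$ is convex.
It has the form~\eqref{eq:body}, with $F$ replaced by $H=\max_{|y|\le A}F_y$.

Where $|W|\le A$ we have $H=F$. Elsewhere $A^2\le H=2A|W|-A^2\le F$.
Thus $L\subseteq K\subseteq B$ and $\vol(K\setminus L)\le e^{-A^2}\vol(B)$.
By Eq.~\eqref{eq:vbar}, $e^{-A^2}/\bar v$ is negligible, which gives the bound on $\vol(K)$.
Finally $H\le2A|W|\le n/2$, so $K\supseteq e^{-1/2}B\supseteq\frac12B$. \qed

\section{Proof of Lemma~\ref{lem:many}}\label{app:many}
In the notation of Eq.~\eqref{eq:feature}, the vectors $\varphi_\kappa(\theta)$ have the same inner products as $t(\theta)\otimes\varphi_{\kappa-m}(\theta)$, where
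\[
t(\theta)=\varphi_1(\theta)^{\otimes m}.
\]
We call $t(\theta)$ the \emph{tag} of $\theta$, and we write $\cT$ for the $m$-fold tensor product containing it.
After adding independent Gaussian variables to $\Omega$, we may therefore assume that the $2M$ real fields $Z_l',Z_l''$ have the form
\begin{equation}\label{eq:realize}
G\big(t(\theta)\otimes h_\iota(\theta)\big),\qquad\iota=1,\dots,2M .
\end{equation}
Here the $h_\iota(\theta)$ are unit vectors in mutually orthogonal summands of a real Hilbert space $\cR$.
The process $G$ is the centered Gaussian process on $\cT\otimes\cR$ with $\E\,G(h)G(h')=\ip h{h'}$, and it generates the $\sigma$-algebra of $\Omega$.
Fix $X\in\cG$. All the estimates below are uniform in $X$.

\textbf{Step 1: making the factors independent.}
The Gram matrix $\Gamma$ of the tags $t_i=t(\theta_i)$ satisfies $\|\Gamma-I\|\le ke^{-m/2}$.
So the vectors $\tilde t_i=\sum_j(\Gamma^{-1/2})_{ji}t_j$ are orthonormal, and $\|\tilde t_i-t_i\|\le ke^{-m/2}$.
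Define $\tilde u_i$ like $u(x_i)$, with $\tilde t_i$ in place of $t_i$ in Eq.~\eqref{eq:realize}.
The $\tilde u_i$ are independent, and $\tilde u_i$ has the same law as $u(x_i)$.

Write $\Phi(X)=\bar v^{-k/2}e^{-Q}$ and $\prod_i\tilde u_i=\bar v^{-k/2}e^{-\tilde Q}$.
Both $Q$ and $\tilde Q$ are quadratic forms in finitely many Gaussian variables, with positive semidefinite real parts.
Their difference is a sum of $2Mk$ terms
\[
\tfrac12a\,z_i\;G\big((t_i-\tilde t_i)\otimes h\big)\,G\big((t_i+\tilde t_i)\otimes h\big),\qquad a\le8m^2,\quad\|h\|=1 .
\]
For $s\in[0,1]$ let $\Phi_s=\bar v^{-k/2}e^{-sQ-(1-s)\tilde Q}$.
Under the probability measure with density $|\Phi_s|^2/\|\Phi_s\|^2$, the process $G$ is still centered Gaussian, and its variances are no larger than before.
By the Cauchy--Schwarz inequality and the Gaussian fourth moment,
\[
\|\partial_s\Phi_s\|=\|(Q-\tilde Q)\Phi_s\|\le\epsilon\,\|\Phi_s\|,\qquad \epsilon=O(k^4m^4e^{-m/2}).
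\]
Since $\|\Phi_0\|=1$, Gr\"onwall's inequality gives $\|\Phi(X)-\prod_i\tilde u_i\|\le e^\epsilon-1$, which is negligible.
The same argument with a single factor shows that $\|u(x_i)-\tilde u_i\|$ is negligible.

\textbf{Step 2: centering.}
Since $a_lb_l\ge1/2$ and $|z_i|^2\ge1/4$,
\[
|\E\tilde u_i|^2=\prod_l\frac{1+a_l}{|1+a_lz_i|^2}=\prod_l\frac1{1+a_lb_l|z_i|^2}\le(8/9)^M .
\]
Let $e_i=e_i^X$ be $\tilde u_i-\E\tilde u_i$, normalized.
The $e_i$ are independent and centered, hence orthonormal, and they depend continuously on $X$.
They are negligibly far from $\tilde u_i$ and from $u(x_i)$.
By independence, $\|\prod_i\tilde u_i-\prod_ie_i\|\le\sum_i\|\tilde u_i-e_i\|$.
So $\Phi(X)$ is negligibly far from the unit vector $\Theta(X):=\prod_ie_i$.

\textbf{Step 3: expansion into particles.}
The Wiener chaos (Hermite) expansion~\cite[Chapters 2--4]{Janson} identifies $L^2(\Omega)$ isometrically with the symmetric tensors in the complexification of $\bigoplus_{N\ge0}(\cT\otimes\cR)^{\otimes N}$.
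Let $e_{i,r}$ be the component of $e_i$ of order $r$.
It vanishes for $r=0$, and it lies in the complexification of $(\tilde t_i\otimes\cR)^{\otimes r}$.
The spaces $\tilde t_i\otimes\cR$ are mutually orthogonal, so products of these components are Wick products.
Thus the component of $\Theta(X)$ of order $N$ is the orthogonal sum
\begin{equation}\label{eq:chaos}
\sum_{\sigma}\Big(\frac{r_1!\cdots r_k!}{N!}\Big)^{1/2}E_\sigma .
\end{equation}
Here $\sigma$ ranges over the surjections $\{1,\dots,N\}\to\{1,\dots,k\}$, $r_i=|\sigma^{-1}(i)|$, and $E_\sigma$ is the tensor that has $e_{i,r_i}$ in the positions $\sigma^{-1}(i)$.

The mean order of a function of Gaussian variables is the mean square of its gradient.
For $\tilde u_i$ this equals $2|z_i|^2\sum_la_lb_l\le64k^4m^4$.
Orders add in Eq.~\eqref{eq:chaos}, so $\Theta(X)$ has mean order at most $k^6$ for large $n$.
Its components of order $N>k^7$ therefore have total squared norm at most $1/k$.

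\textbf{Step 4: sorting the particles.}
On $\cT\otimes\cT$, let $P$ be the product of the $m$ commuting projectors $(I+\mathrm{SWAP}_j)/2$, where $\mathrm{SWAP}_j$ exchanges the $j$th factors of the two tags.
Then $P$ fixes $t_i\otimes t_i$. For $i\ne j$, separation gives
\[
\|P(t_i\otimes t_j)\|^2\le\Big(\frac{1+e^{-1}}2\Big)^m .
\]
Let $S=P\otimes\ket1+(I-P)\otimes\ket0$ be the isometry that records the outcome of this test in a new bit.
Let $\cT_X$ be the span of the $\tilde t_i$, and define an isometry $S_X$ on $\cT_X\otimes\cT_X$ by
\[
S_X(\tilde t_i\otimes\tilde t_j)=\tilde t_i\otimes\tilde t_j\otimes\ket{\delta_{ij}} .
\]
The maps $S$ and $S_X$ differ negligibly on each of these $k^2$ orthonormal vectors.
Hence they differ negligibly in operator norm on $\cT_X\otimes\cT_X$, and this remains true after tensoring with an identity.

On tensors of order $N$, let $J$ apply $S$ to the tags in each of the $\binom N2$ pairs of positions, in a fixed order.
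Taking the direct sum over $N$ gives an isometry $J$ that does not depend on $X$.
Define $J_X$ in the same way from $S_X$.
The map $S_X$ keeps all tags inside $\cT_X$. We may therefore replace the tests one at a time, and we find that $J$ and $J_X$ differ negligibly on tensors of order $N\le k^7$ with tags in $\cT_X$.
Together with Steps 2 and 3, this yields
\begin{equation}\label{eq:sorted}
\|J\Phi(X)-J_X\Theta(X)\|=o(1).
\end{equation}

\textbf{Step 5: the Gram kernel.}
The map $J_X$ appends to $E_\sigma$ a bit string that encodes the partition of $\{1,\dots,N\}$ into the fibers of $\sigma$.
Two surjections $\sigma,\sigma'$ give the same partition exactly when $\sigma'=\pi\circ\sigma$ for a permutation $\pi\in S_k$, which is then unique.
There are $N!/(r_1!\cdots r_k!)$ surjections with given fiber sizes.
So for $X,X'\in\cG$, Eq.~\eqref{eq:chaos} gives
\begin{align*}
\ip{J_{X'}\Theta(X')}{J_X\Theta(X)}
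&=\sum_{\pi\in S_k}\ \sum_{r_1,\dots,r_k\ge1}\ \prod_i\ip{e^{X'}_{\pi(i),r_i}}{e^X_{i,r_i}}\\
&=\per\big(\ip{e_j^{X'}}{e_i^X}\big)_{i,j}
=\ip{\Psi(X')}{\Psi(X)} .
\end{align*}
Thus $X\mapsto1_\cG(X)J_X\Theta(X)$ has the same Gram operator as $1_\cG\Psi$.
Since $J$ is a fixed isometry, $1_\cG J\Phi$ has the same Gram operator as $1_\cG\Phi$.
Eqs.~\eqref{eq:gram} and~\eqref{eq:sorted} complete the proof. \qed

\end{appendices}
\end{document}
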